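# A Short Convergence Proof for a Distributed Projection Neurodynamic Approach to Basis Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Liao, Zhou and He introduced a continuous-time network, DCPNA-B, that solves Basis Pursuit when the measurement matrix is split into blocks. We give a short, self-contained proof of their stability and convergence theorem, after correcting one sign in their Lyapunov function. We assume only that the measurement equations are consistent and that the communication graphs are undirected and connected. The derivative of the Lyapunov function is found by adding two identities. One integration by parts then replaces LaSalle's invariance principle and the analysis of invariant sets. Combined with a classical error bound, the same estimate shows that each trajectory converges exponentially.**

***Index Terms*—Basis Pursuit, distributed optimization, neurodynamic approach, derivative feedback, global convergence.**

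## I. INTRODUCTION

A sparse signal can often be recovered from a few linear measurements by solving the Basis Pursuit (BP) problem [2]

$$\min \|\bar x\|_1,\quad \text{s.t. } A\bar x=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. When $A$ is spread over a network, (1) has to be solved by local computation. Mota *et al.* [3] treated partitions of $A$ by rows or by columns. Zhao *et al.* [1] allowed a partition into blocks and designed the neurodynamic approach DCPNA-B for it. Their main result [1, Theorem 2] asserts that a certain function $V$ is positive definite, that the equilibria are stable, and that the trajectories converge to optimal solutions.

The proof in [1] differentiates six summands of $V$ separately and combines the results through two variational inequalities. It then applies LaSalle's principle and examines the largest invariant set. The passage from the set of equilibria to a single limit is not spelled out. Derivative feedback, with a Lyapunov function of this type, appeared earlier in the work of Zeng *et al.* [4].

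Closely related flows are built on augmented Lagrangians. Dhingra *et al.* [5] and Centorrino *et al.* [6] analyzed them with a quadratic Lyapunov function and LaSalle's principle. Ozaslan *et al.* [7] treated multi-block problems and obtained exponential rates for polyhedral terms. Niederländer and Cortés [8] avoided LaSalle's principle for a subgradient flow by constructing a strict Lyapunov function. The quadratic arguments do not carry over to DCPNA-B, as Example 2 shows.

For consistent equations and undirected connected graphs, this paper contributes the following.

- We prove all three parts of [1, Theorem 2], including convergence to a single point. The proof uses one scalar property of the projection and one integration by parts. It needs neither an invariance principle nor a strict Lyapunov function.
- We show that one sign in the printed definition of $V$ must be reversed for part i) to hold. Parts ii) and iii) are unaffected.
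- We deduce exponential convergence from the estimate that replaces LaSalle's principle.

The function $V$ and the resulting bound on $\dot V$ are due to [1]. No result of [1] is assumed.

Section II fixes the notation, and Section III describes the distributed problem. Section IV contains the proof. Section V gives two examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A dot denotes a time derivative.

### B. Subdifferential

We use the standard multiplier rule [9, Theorem 27.4]. If $f:\mathbb R^N\to\mathbb R$ is convex and $K\xi^*=c$, then $\xi^*$ minimizes $f$ subject to $K\xi=c$ if and only if $-K^\top w\in\partial f(\xi^*)$ for some $w$.

### C. Projection Operator

Let $P(\tau)=\min\{\max\{\tau,-1\},1\}$, applied to vectors componentwise, and put

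$$h(a)=\sum_k\int_0^{a_k}P(\tau)\,d\tau=\tfrac12\|a\|^2-\tfrac12\|a-P(a)\|^2 .$$

Thus $\nabla h=P$.

**Lemma 1:** For any vectors $a,a^*$ and $s=P(a)-P(a^*)$,

$$\langle s,\,a-a^*-s\rangle\ge0, \tag{2a}$$

$$0\le h(a)-h(a^*)-\langle P(a^*),a-a^*\rangle\le\tfrac12\|a-a^*\|^2. \tag{2b}$$

Moreover, $z=P(x+z)$ if and only if $z\in\partial\|x\|_1$.

*Proof:* For scalars, $P(\alpha+\tau)-P(\alpha)$ lies between $0$ and $\tau$. This gives (2a) in each component, and integration in $\tau$ gives (2b). Both conditions in the last assertion say that $|z_k|\le1$ for all $k$, with $z_k=\operatorname{sign}x_k$ whenever $x_k\ne0$. ∎

### D. Graph Theory

The Laplacian $L$ of an undirected graph with weights $\alpha_{jk}=\alpha_{kj}\ge0$ is symmetric, and $\langle y,Ly\rangle=\frac12\sum_{j,k}\alpha_{jk}\|y_j-y_k\|^2\geq 0$. If the graph is connected, the kernel of $L$ therefore consists of the vectors whose blocks are all equal. Its range consists of the vectors whose blocks sum to zero.

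## III. THE BLOCK-PARTITIONED BP PROBLEM

Split $A$ into blocks $A_{ij}\in\mathbb R^{m_i\times n_j}$, where $1\le i\le p$ and $1\le j\le q$, and split $b$ into $b_1,\dots,b_p$ accordingly. Agent $(i,j)$ stores $x_{ij},z_{ij},u_{ij}\in\mathbb R^{n_j}$ and $y_{ij},\lambda_{ij}\in\mathbb R^{m_i}$. The agents in block row $i$ communicate over a graph with weights $\alpha^i_{jk}$. Those in block column $j$ use a graph with weights $\beta^j_{il}$. Define

$$
\begin{aligned}
(\hat Ax)_{ij}&=A_{ij}x_{ij}, & \hat b_{ij}&=b_i/q,\\
(L_rx)_{ij}&=\sum_l\beta^j_{il}(x_{ij}-x_{lj}),\quad & (L_cy)_{ij}&=\sum_k\alpha^i_{jk}(y_{ij}-y_{ik}).
\end{aligned}
$$

**Assumption 1:** The equation $A\bar x=b$ has a solution.

**Assumption 2:** All the communication graphs are undirected and connected.

Assumption 1 is implicit in [1], where $V$ is defined from an equilibrium. The rank condition imposed there on the blocks is not needed. The distributed problem is

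$$\min_{x,y}\|x\|_1,\quad\text{s.t. }\hat Ax-\hat b-L_cy=0,\quad L_rx=0. \tag{3}$$

**Lemma 2:** Under Assumptions 1 and 2, problem (3) has an optimal solution. In every optimal solution, $x$ consists of $p$ copies of a solution of (1).

*Proof:* By Section II-D, $L_rx=0$ means that $x_{ij}=\bar x_j$ does not depend on $i$. A suitable $y$ then exists exactly when $\sum_j(A_{ij}\bar x_j-b_i/q)=0$ for every $i$, that is, when $A\bar x=b$. Also $\|x\|_1=p\|\bar x\|_1$. Finally, a norm attains its minimum on a nonempty closed set. ∎

## IV. CONVERGENCE OF THE NEURODYNAMIC APPROACH

### A. The Dynamics and Their Equilibria

DCPNA-B [1, Eq. (13)] is the system

$$
\begin{cases}
\dot x=-P(x+z)-\hat A^\top\lambda-L_ru,\\
\dot z=\tfrac12\big(P(x+z)-z\big),\\
\dot y=L_c\lambda,\\
\dot\lambda=\hat A(x+\dot x)-\hat b-L_c(y+\lambda),\\
\dot u=L_r(x+\dot x).
\end{cases} \tag{4}
$$

Substituting the first equation into the last two puts (4) in the form $\dot X=F(X)$, where $X=(x,z,y,\lambda,u)$. The map $F$ is built from affine maps and $P$, so it is globally Lipschitz. Hence each initial value determines a unique $C^1$ solution on $[0,\infty)$.

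**Theorem 1:** Under Assumptions 1 and 2, system (4) has an equilibrium. At every equilibrium $X^*$, the pair $(x^*,y^*)$ solves (3).

*Proof:* The equation $F(X^*)=0$ says that $(x^*,y^*)$ is feasible for (3) and that

$$z^*=P(x^*+z^*),\qquad z^*+\hat A^\top\lambda^*+L_ru^*=0,\qquad L_c\lambda^*=0. \tag{5}$$

By Lemma 1, (5) is the multiplier rule for (3). It can therefore be solved for $(z^*,\lambda^*,u^*)$ exactly when the feasible pair $(x^*,y^*)$ is optimal. Lemma 2 provides such a pair. ∎

### B. Stability and Global Convergence

Fix an equilibrium $X^*$. A tilde denotes the deviation from it, so that $\tilde X=X-X^*$. Let $V=V_0+\frac12\|\tilde X\|^2$, where

$$V_0=h(x+z)-h(x^*+z^*)+\langle\hat Ax-\hat b-L_cy,\lambda^*\rangle-\langle\tilde z,z^*\rangle+\langle\tilde x,L_ru^*\rangle. \tag{6}$$

This is the function in [1, Eq. (18)], except that the last term is printed there with a minus sign. The plus sign is the one used in [1, Eq. (20)], and Example 1 shows that it is necessary.

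**Theorem 2:** Suppose that Assumptions 1 and 2 hold. For every equilibrium $X^*$ and every solution $X(t)$ of (4), the following statements are true.

i) $\frac12\|\tilde X\|^2\le V\le\frac32\|\tilde X\|^2$ everywhere. Thus $V$ is positive definite, radially unbounded, and zero only at $X^*$.

ii) $\|\tilde X(t')\|\le\sqrt3\,\|\tilde X(t)\|$ whenever $t'\ge t$. Thus the trajectory is bounded and $X^*$ is Lyapunov stable. If $z(0)\in[-1,1]^{np}$, then $z(t)\in[-1,1]^{np}$ for all $t\ge0$.

iii) $X(t)$ converges to an equilibrium. In particular, $x(t)$ converges to a consensus optimal solution of (3), which consists of $p$ copies of a solution of (1).

*Proof:*

*For i):* By feasibility and (5), the two terms of (6) containing $\lambda^*$ and $u^*$ add up to $\langle\tilde x,\hat A^\top\lambda^*+L_ru^*\rangle=-\langle\tilde x,z^*\rangle$. Hence

$$V_0=h(x+z)-h(x^*+z^*)-\langle z^*,\tilde x+\tilde z\rangle. \tag{7}$$

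Since $z^*=P(x^*+z^*)$, (2b) gives $0\le V_0\le\frac12\|\tilde x+\tilde z\|^2\le\|\tilde X\|^2$.

*For ii):* Put $s=P(x+z)-z^*$. Subtracting the equilibrium equations from (4) gives

$$
\begin{gathered}
\dot x=-s-\hat A^\top\tilde\lambda-L_r\tilde u,\qquad 2\dot z=s-\tilde z,\\
\dot y=L_c\tilde\lambda,\qquad \dot\lambda=\hat A(\tilde x+\dot x)-L_c(\tilde y+\tilde\lambda),\qquad \dot u=L_r(\tilde x+\dot x).
\end{gathered} \tag{8}
$$

Multiply the last three equations by $\tilde y,\tilde\lambda,\tilde u$ and add them. Since $\hat A^\top\tilde\lambda+L_r\tilde u=-(s+\dot x)$, the result is

$$\tfrac{d}{dt}\,\tfrac12\big(\|\tilde y\|^2+\|\tilde\lambda\|^2+\|\tilde u\|^2\big)=-\langle s+\dot x,\tilde x+\dot x\rangle-\langle\tilde\lambda,L_c\tilde\lambda\rangle .$$

By (7) and the chain rule, the rest of $V$ satisfies

$$\tfrac{d}{dt}\big(V_0+\tfrac12\|\tilde x\|^2+\tfrac12\|\tilde z\|^2\big)=\langle s+\tilde x,\dot x\rangle+\langle s+\tilde z,\dot z\rangle .$$

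Add these two identities. As $2\dot z=s-\tilde z$, we have $\langle s+\tilde z,\dot z\rangle=\langle s,s-\tilde z\rangle-2\|\dot z\|^2$, and so

$$\dot V=-\|\dot x\|^2-2\|\dot z\|^2-\langle\tilde\lambda,L_c\tilde\lambda\rangle-\langle s,\tilde x+\tilde z-s\rangle . \tag{9}$$

The last inner product is nonnegative by (2a). Thus $V$ is nonincreasing, and i) gives the stated bound. Finally, each component of $z$ satisfies $\big|\frac{d}{dt}(e^{t/2}z_k)\big|\le\frac12e^{t/2}$. Hence $|z_k(0)|\le1$ implies $|z_k(t)|\le1$.

*For iii):* Let $\rho=\|\tilde X(0)\|$, and let $C$ denote constants that depend only on $\hat A,L_r,L_c$. Put $g=\|(\dot x,\dot z,\dot y)\|$. Since $\|\dot y\|^2\le\|L_c\|\langle\tilde\lambda,L_c\tilde\lambda\rangle$, integrating (9) gives $\int_0^\infty g^2\,dt\le C\rho^2$.

It remains to control $\dot\lambda$ and $\dot u$. By (8), the vector $v=(\tilde\lambda-\hat A\tilde x+\tilde y,\ \tilde u-L_r\tilde x)$ satisfies

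$$\dot v=(\hat A\tilde x-L_c\tilde y,\ L_r\tilde x),\qquad \ddot v=(\hat A\dot x-L_c\dot y,\ L_r\dot x).$$

Thus $\|v\|,\|\dot v\|\le C\rho$ by ii), and $\|\ddot v\|\le Cg$. Integration by parts and the Cauchy–Schwarz inequality yield

$$\int_0^T\|\dot v\|^2dt=\langle v,\dot v\rangle\Big|_0^T-\int_0^T\langle v,\ddot v\rangle\,dt\le C\rho^2(1+\sqrt T).$$

The definition of $v$ gives $\|\dot X\|\le C(g+\|\dot v\|)$. Therefore

$$\int_0^T\|F(X(t))\|^2dt\le C\rho^2(1+\sqrt T)\quad\text{for all }T>0. \tag{10}$$

The right side is $o(T)$, so $\inf_t\|F(X(t))\|=0$. Hence $F$ vanishes at some point $X^\infty$ of the compact closure of the trajectory. The trajectory comes arbitrarily close to the equilibrium $X^\infty$, and by ii), applied to $X^\infty$, it then stays close. Thus $X(t)\to X^\infty$. Theorem 1 and Lemma 2 identify the limit. ∎

*Remark 1:* The idea of part iii) is that $\dot v$ is the constraint residual of (3), so $\ddot v$ involves only velocities that (9) already controls. The individual devices have precedents. Shifting a multiplier to remove derivative feedback is used in [10, Theorem 4.1]. Products of a multiplier and a residual occur in the Lyapunov functions of [8] and [11]. The integration by parts is the classical way to bound a first derivative by the function and its second derivative [12]. That a stable limit point attracts the whole trajectory is also standard [13].

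### C. Rate of Convergence

Estimate (10) is quantitative, which gives a further result. Nothing in this subsection is needed for Theorem 2. Polyhedral error bounds are used for the same purpose, for a different flow, in [7].

**Corollary 1:** Under Assumptions 1 and 2, there is $\gamma>0$ such that every solution of (4) satisfies $\|X(t)-X^\infty\|\le Me^{-\gamma t}$, where $X^\infty$ is its limit. The constant $M$ depends on the solution, but $\gamma$ does not.

*Proof:* Let $S=F^{-1}(0)$. The graph of $F$ is a finite union of polyhedra. By Robinson's theorem [14, Proposition 1], there are $\kappa,\delta>0$ such that $\operatorname{dist}(X,S)\le\kappa\|F(X)\|$ whenever $\|F(X)\|\le\delta$. By Theorem 2 iii), this applies to $X(t)$ for all large $t$.

Put $d(t)=\operatorname{dist}(X(t),S)$, and take for $X^*$ an equilibrium nearest to $X(t)$. Theorem 2 ii) gives $d(t')\le\sqrt3\,d(t)$ for $t'\ge t$, and also $\|X(t)-X^\infty\|\le(1+\sqrt3)\,d(t)$. Applying (10) from a large time $t$, we get

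$$T\,d(t+T)^2\le3\int_t^{t+T}d(\tau)^2\,d\tau\le3\kappa^2C(1+\sqrt T)\,d(t)^2 .$$

Choose $T$ with $12\kappa^2C(1+\sqrt T)\le T$. Then $d(t+T)\le d(t)/2$ for all large $t$, and the claim follows with $\gamma=(\ln2)/T$. ∎

## V. EXAMPLES

The two examples concern the form of $V$. They are not used in the proofs above.

### A. The Sign in the Lyapunov Function

*Example 1:* Let $p=2$, $q=1$ and $n\ge3$. Let $A$ consist of the first two rows of the $n\times n$ identity matrix, and let $b=(1,1)$. The solution of (1) is $(1,1,0,\dots,0)$. At any equilibrium, the second coordinate of $z^*_{11}$ is therefore $1$, while that of $A_{11}^\top\lambda^*_{11}$ is $0$. By (5), $L_ru^*\ne0$.

The function printed in [1] equals $V-2\langle\tilde x,L_ru^*\rangle$. Take $\tilde x=L_ru^*$ and let all other deviations be zero. By Theorem 2 i), the printed function is then at most $-\frac12\|L_ru^*\|^2<0$, so it is not positive definite.

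### B. Failure of Quadratic Lyapunov Functions

*Example 2:* Let $p=1$, $q=2$, $A=(1,1)$ and $b=0$, with unit edge weight. The origin is an equilibrium. We show that no positive definite quadratic form is nonincreasing along all solutions of (4), with $z(0)$ unrestricted.

Consider the invariant subspace on which $u=0$ and $x,z,y,\lambda$ are multiples of $(1,-1)$. There (4) becomes the following system for $X=(x,z,y,\lambda)\in\mathbb R^4$, with $s=P(x+z)$:

$$\dot x=-s-\lambda,\quad 2\dot z=s-z,\quad \dot y=2\lambda,\quad\dot\lambda=x+\dot x-2y-2\lambda .$$

Suppose that an inner product $Q$ satisfies $Q(X,F(X))\le0$ for all $X$. Let $F_0$ be the linear field obtained by setting $s=0$. Since $P$ is bounded, scaling $X$ to infinity gives $Q(X,F_0X)\le0$ for all $X$.

The vector $k=(2,0,1,0)$ satisfies $F_0k=0$. Replacing $X$ by $X+Nk$, with $N$ an arbitrary real number, shows that $k$ is $Q$-orthogonal to the range of $F_0$. This range is the hyperplane $2x+y=0$.

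Now let $X_1=(0,1,-\frac15,-\frac15)$. Then $F(X_1)=-\frac25k$, and $X_1+\frac1{25}k$ lies in that hyperplane. Hence $Q(X_1,F(X_1))=\frac2{125}Q(k,k)>0$, a contradiction.

## VI. CONCLUSION

For consistent measurements and undirected connected graphs, the stability and convergence of DCPNA-B follow from the identity (9) and one integration by parts. The identity controls the velocities of $x$, $z$ and $y$, and the integration by parts controls those of the multipliers. With Robinson's error bound, the argument also gives exponential convergence. The proof uses the symmetry of the Laplacians, so directed graphs remain outside its scope.
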